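# ON THE RANGE OF EXPONENTS IN THE CENTRAL LIMIT THEOREM FOR THE DISTANCE BETWEEN THE EMPIRICAL PROCESS AND ITS CONCAVE MAJORANT

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** – Consider a regression model with equispaced design, in which the regression function has a negative derivative bounded away from zero and a bounded second derivative, and the errors are i.i.d. with a moment of order larger than 6. Let $F_n$ be the empirical process and $\widehat F_n$ its least concave majorant. Durot and Tocquet proved a central limit theorem for $\int(\widehat F_n-F_n)^q$ with fixed $q$. We determine how fast $q=q_n$ may tend to infinity. Their theorem remains true if and only if $(\log n-4q_n)/\sqrt{\log n}\to+\infty$. A Gaussian limit exists under some affine normalization if and only if $\limsup q_n/\log n\le1/4$. If $\log n/(2q_n)\to\alpha\in(0,2)$, the limit is stable with index $\alpha$, with an explicit scale. The thresholds depend neither on the regression function nor on the law of the errors.

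*MSC:* 62E20; 62G20; 60F05

*Keywords:* Isotonic regression; Least concave majorant; Brownian motion with parabolic drift; Central limit theorem; Stable law

## 1. Introduction

Suppose that
$$y_i=f(i/n)+\varepsilon_i,\qquad i=1,\dots,n.$$
Let $F_n(t)=n^{-1}\sum_{i\le nt}y_i$ for $t\in[0,1]$, and let $\widehat F_n$ be the least concave majorant of $F_n$. Throughout, we work under the hypotheses of Theorem 5.2 of Durot and Tocquet [9].

**(A)** The function $f$ is decreasing and twice differentiable on $[0,1]$, $f''$ is bounded and $\inf|f'|>0$. The $\varepsilon_i$ are i.i.d. and centered, with variance $\sigma^2>0$, and $\mathbb E|\varepsilon_1|^p<\infty$ for some $p>6$.

We study
$$D_n=n^{2q/3}\int_0^1\big(\widehat F_n(t)-F_n(t)\big)^q\,dt .$$
Let $X(t)=W(t)-t^2$, where $W$ is a standard two-sided Brownian motion, and let $\zeta=\widehat X-X$. Put
$$m_q=\mathbb E\zeta(0)^q,\qquad k_q=\int_0^\infty\operatorname{cov}(\zeta(0)^q,\zeta(t)^q)\,dt,\qquad w=(2\sigma^4/|f'|)^{1/3},$$
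$$\mu_n=m_q\int_0^1w^q,\qquad s_n^2=\frac{2k_q}{\sigma^2n^{1/3}}\int_0^1w^{2q+2}.$$
The main theorem of [9] states that, for fixed $q>1/2+3/(2(p-3))$,
$$(D_n-\mu_n)/s_n\xrightarrow{\mathcal D}\mathcal N(0,1).\tag{1.1}$$
(The power of $\sigma$ in $s_n^2$ is the one given by scaling, as in [15]. The formula printed in [9] agrees with it for $\sigma=1$.) The same paper shows that the supremum distance is larger than the $\mathbb L_q$-distances by a factor $(\log n)^{2/3}$. One therefore expects (1.1) to fail somewhere between fixed $q$ and $q=\infty$. We locate the failure and describe what replaces (1.1).

Let $q=q_n\to\infty$. By Theorem 5.1, (1.1) holds exactly when $(\log n-4q_n)/\sqrt{\log n}\to+\infty$. Across a window of width $\sqrt{\log n}$ around $\frac14\log n$, the limiting variance decreases from 1 to 0. The weaker statement $D_n/\mu_n\to1$ breaks down in the same way around $\frac12\log n$. Theorem 5.2 gives stable limits when $q_n/\log n$ has a finite limit larger than $1/4$. Theorem 5.3 shows that no other centering or scaling gives a Gaussian limit beyond the constant $1/4$.

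The study of $\widehat F_n-F_n$ goes back to Kiefer and Wolfowitz [12], whose bound on the supremum distance was extended to a general setting by Durot and Lopuhaä [8]. Versions of (1.1) were proved by Kulikov and Lopuhaä [13] for densities, and by Lopuhaä and Musta [15] in a setting that covers both models. These central limit theorems keep $q$ fixed, and we know of none for this distance in which $q$ grows.

For sums of large powers or exponentials of *independent* variables, the pattern of two critical points and a family of stable laws is known. See Bovier, Kurkova and Löwe [3], Ben Arous, Bogachev and Molchanov [2], Schlather [17] and Janßen [11]. Our truncation scheme comes from that literature. Here the integrand is dependent and not stationary, and the constants are determined by the shape of its high peaks. We describe a peak through a limiting local process, in the manner of Pickands [16] and Basrak and Segers [1]. The passage from clusters of large values to a stable law is in the spirit of Davis and Hsing [5].

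Section 2 collects facts about concave majorants. Section 3 studies $\zeta$ at high levels. In Section 4, $\widehat F_n-F_n$ is approximated by a single time-changed copy of $\zeta$. The main results are stated and proved in Section 5. The letters $c,C$ denote positive constants that may change from line to line, and $\Phi$ is the standard normal distribution function.

## 2. Localization of least concave majorants

The *gap* of a function $Z$ on an interval is $\widehat Z-Z$. Its value at an interior point $t$ is the positive part of
$$\sup_{u<t<v}\Big\{\frac{v-t}{v-u}\,(Z(u)-Z(t))+\frac{t-u}{v-u}\,(Z(v)-Z(t))\Big\}.\tag{2.1}$$
The gap increases with the interval and is unchanged when an affine function is added to $Z$. In particular, $\zeta$ is a stationary process. Also $\sup|\widehat Z_1-\widehat Z_2|\le\sup|Z_1-Z_2|$. The following is a variant of Lemmas 3.2 and 5.1 of [9].

**LEMMA 2.1.** – *Let $I$ be a compact interval or $\mathbb R$. Let $h$ be continuous on $I$, with $h(t)+c_0t^2$ concave for some $c_0>0$. Let $t_0\in\mathbb R$ and $L\ge1$. Outside an event of probability at most $Ce^{-cL^3}$, the gap of $h+W$ at every $t\in I\cap[t_0,t_0+L]$ equals the gap computed on $I\cap[t-L,t+L]$. The constants depend only on $c_0$.*

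*Proof.* – If the two gaps differ at $t$, then $t$ lies in an interval $[u,v]$ of length $\ell>L$ on which the majorant is a chord of $h+W$. Comparing the chord with the process at the midpoint gives
$$\tfrac12(W(u)+W(v))-W\big(\tfrac{u+v}2\big)\ge c_0\ell^2/4 .$$
Hence $\sup_{|s-t_0|\le2\ell}|W(s)-W(t_0)|\ge c_0\ell^2/8$. The probability that this occurs for some $\ell\in[2^kL,2^{k+1}L]$ is at most $C\exp(-c8^kL^3)$. Sum over $k\ge0$. □

Write $\zeta_L(t)$ for the gap of $X$ at $t$ computed on $[t-L,t+L]$. Then $0\le\zeta_L\le\zeta$. The restrictions of $\zeta_L$ to two sets at distance at least $2L$ are independent.

## 3. The canonical process at high levels

To a level $x>0$ we attach
$$r=\sqrt{x/3},\qquad\theta=8r,\qquad\eta=\eta(x)=16r^3=\kappa x^{3/2},\qquad\text{where }\kappa=16/3^{3/2}.$$
Thus $\eta'(x)=\theta$ and $\theta x=3\eta/2$. Let $Q(x)=\mathbb P(\zeta(0)>x)$, and let $\mathbb P^x$ denote probability conditional on $\zeta(0)>x$. We need an equivalent of $Q$ in place of the bound $Q(x)\le4\exp(-x^{3/2}/2)$ of [9].

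**LEMMA 3.1.** – *As $x\to\infty$, $Q(x)\sim\sqrt{\pi\eta/6}\;e^{-\eta}$.*

The proof reduces the question to a one-sided boundary crossing. Such crossings are classical (see [10,14]), but we give the argument because the change of measure is used again below.

*Proof.* – Let $A_\pm=\sup_{t>0}(X(\pm t)-x)/t$. These variables are independent and identically distributed, and by (2.1),
$$\{\zeta(0)>x\}=\{A_++A_->0\}.\tag{3.1}$$
Let $\tau_a$ be the first positive time at which $W$ meets $b(t)=x+at+t^2$. By the strong Markov property, the events $\{A_+>a\}$ and $\{\tau_a<\infty\}$ agree almost surely. Call their probability $p_x(a)$.

For $a>-2\sqrt x$, let $t_a$ be the positive root of $3t^2+at=x$, and put $d_a=2(a+2t_a)$ and $I(a)=d_a^2t_a/2$. Then $b(t_a)=d_at_a>0$, and
$$\frac{b(t)^2}{2t}\ge d_ab(t)-\frac{d_a^2t}{2}=I(a)+d_a(t-t_a)^2,\tag{3.2}$$
with equality at $t_a$. Hence $I'(a)=b(t_a)=2x-2t_a^2$. Set $I(a)=0$ for $a\le-2\sqrt x$. Then $I$ is convex on $\mathbb R$, $0\le I'\le6r^2$, and
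$$I(0)=8r^3,\qquad I'(0)=4r^2,\qquad I''(0)=2r/3.$$
The even convex function $K(a)=I(a)+I(-a)-\eta$ is $r^3$ times a fixed function of $a/r$. So for large $x$,
$$K(a)=\tfrac23ra^2+O(1/r)\quad(|a|\le2),\qquad K(a)\ge r|a|/2\quad(|a|\ge1).\tag{3.3}$$

Let $\mathbb P_a$ be the law under which $B(t)=W(t)-d_at$, $t\ge0$, is a Brownian motion. Girsanov's theorem and (3.2) give, for $E\in\mathcal F_{\tau_a}$,
$$\mathbb P(E,\ \tau_a<\infty)=e^{-I(a)}\,\mathbb E_a\big[e^{-d_a(\tau_a-t_a)^2};E,\ \tau_a<\infty\big].\tag{3.4}$$
In particular $p_x\le e^{-I}$ on $\mathbb R$.

Uniformly in $|a|\le2$, we have $t_a\sim r$ and $d_a\sim4r$. The time $\tau_a$ is the first solution of
$$B(t)=-\tfrac12d_a(t-t_a)+(t-t_a)^2 .$$
Under $\mathbb P_a$, $\sup_{[0,2r]}|B|=O_{\mathbb P}(\sqrt r)$. So $\tau_a$ is finite with probability tending to one, $\tau_a-t_a=O_{\mathbb P}(r^{-1/2})$, and
$$d_a(\tau_a-t_a)^2=B(r)^2/r+o_{\mathbb P}(1).\tag{3.5}$$
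It follows that $p_x(a)\sim3^{-1/2}e^{-I(a)}$ uniformly in $|a|\le2$.

Fix $\epsilon>0$ and let $a_k=k\epsilon/r^2$, $k\in\mathbb Z$. By (3.1),
$$\sum_k\big(p_x(a_k)-p_x(a_{k+1})\big)p_x(-a_k)\le Q(x)\le\sum_k\big(p_x(a_k)-p_x(a_{k+1})\big)p_x(-a_{k+1}).$$
In both sums the $k$th term is at most $e^{6\epsilon-\eta-K(a_k)}$. By (3.3), the terms with $|a_k|>1$ contribute $O(e^{-\eta-cr})$. For $|a_k|\le1$, the term on the left is uniformly equivalent to $\frac13(1-e^{-4\epsilon})e^{-\eta-K(a_k)}$, and the term on the right to $e^{4\epsilon}$ times this quantity. Moreover,
$$\sum_{|a_k|\le1}e^{-K(a_k)}\sim\frac{r^2}{\epsilon}\sqrt{\frac{3\pi}{2r}} .$$
Letting $\epsilon\to0$ after $x\to\infty$ gives $Q(x)\sim\frac43r^2\sqrt{3\pi/(2r)}\,e^{-\eta}$, which is the claim. □

The proof also shows that
$$\mathbb P^x(|A_-|>2)\le Ce^{-cr}.\tag{3.6}$$

We next describe a high peak. Let $Y(u)=B(u)-|u|/2$, with $B$ a standard two-sided Brownian motion, and let $\mathcal E$ be an independent standard exponential variable.

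**LEMMA 3.2.** – (i) *Under $\mathbb P^x$, as $x\to\infty$, the process $u\mapsto\theta(\zeta(u/\theta^2)-x)$ converges in distribution to $\mathcal E+Y$, for the topology of locally uniform convergence.*

(ii) *For every $M\ge1$ there are $c,C$ such that, for all large $x$, all $q\ge r^3/M$ and all $|t|\le Mr$,*
$$\mathbb E^x\big[\min(1,\zeta(t)/\zeta(0))^q\big]\le C\big(e^{-c\theta^2|t|}+e^{-cr}\big).$$

*Proof.* – We first find the shape of the path on the scale $r$. Choose $N\ge M$ large. By Lemma 2.1, outside an event of probability $O(e^{-17r^3})$, $\widehat X$ agrees on $[-Nr,Nr]$ with the majorant computed on $[-2Nr,2Nr]$. By Schilder's theorem [6], the paths $s\mapsto r^{-2}W(rs)$ satisfy a large deviation principle in $C[-2N,2N]$, with speed $r^3$ and good rate function $\frac12\int\phi'^2$.

Consider the closed set of paths $\phi$ with $\phi(0)=0$ for which the majorant of $\phi(s)-s^2$ at zero is at least 3. For such a path there are $u,v>0$ and $a\in\mathbb R$ with
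$$\phi(v)\ge3+av+v^2,\qquad\phi(-u)\ge3-au+u^2 .$$
By the Cauchy–Schwarz inequality and (3.2) with $x=3$, its rate is at least $I(a)+I(-a)\ge16$. Equality forces $a=0$, $u=v=1$ and $\phi=\phi_0$, where $\phi_0(s)=4\min(|s|,1)$.

By Lemma 3.1, for each $\delta>0$ there is therefore an event $\Omega_\delta$ with $\mathbb P^x(\Omega_\delta^c)\le Ce^{-cr^3}$ on which the above localization holds and
$$\sup_{|s|\le 2N}|r^{-2}W(rs)-\phi_0(s)|\le\delta.$$

The majorant of $\phi_0(s)-s^2$ equals 3 on $[-1,1]$. Its gap is $3-4|s|+s^2$ there and zero elsewhere. So on $\Omega_\delta$, with $\delta\le1/8$ and $\zeta(0)>x$,
$$\zeta(0)\le4r^2,\qquad\zeta(t)\le\zeta(0)/2\quad\text{for }r/2\le|t|\le Mr.\tag{3.7}$$
Also $|\widehat X-3r^2|\le\delta r^2$ on $[-r,r]$. By concavity, the slopes of $\widehat X$ on $[-r/2,r/2]$ are at most $4\delta r$ in absolute value. Thus
$$|\zeta(t)-\zeta(0)+X(t)|\le4\delta r|t|\quad\text{for }|t|\le r/2.\tag{3.8}$$

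We prove (i). Under $\mathbb P^x$, given $\{W(t),t\le0\}$, the right half of $W$ is a Brownian motion conditioned on $\tau_a<\infty$, where $a=-A_-$. By (3.6) we may assume $|a|\le2$.

Fix $u_0>0$. Under $\mathbb P_a$, the process $\theta W(u/\theta^2)$, $0\le u\le u_0$, is a Brownian motion with drift $d_a/\theta\to1/2$. In (3.5) we may replace $B(r)$ by $B(r)-B(u_0/\theta^2)$, which is independent of that process. Apply (3.4) on the event $\{\tau_a>u_0/\theta^2\}$, whose conditional probability tends to one by the same formula. We find that the conditional law of the process tends to that of $-Y$ on $[0,u_0]$, uniformly in $|a|\le 2$.

This limit does not depend on the left half of the path. By symmetry, $\theta W(\cdot/\theta^2)$ therefore converges to the two-sided process $-Y$. Since $\delta$ is arbitrary in (3.8), $\theta(\zeta(\cdot/\theta^2)-\zeta(0))$ converges to $Y$. The same convergence holds under $\mathbb P^{x+z/\theta}$ for every $z\ge0$, and $Q(x+z/\theta)/Q(x)\to e^{-z}$. This gives (i).

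We prove (ii), taking $\delta=1/8$. For $|t|\ge r/2$ it follows from (3.7). By symmetry, it remains to consider $0\le t\le r/2$. On $\Omega_\delta$, (3.8) gives $\zeta(t)-\zeta(0)\le rt-W(t)$. If moreover $W(t)\ge2rt$, then
$$(\zeta(t)/\zeta(0))^q\le e^{-qt/(4r)}\le e^{-r^2t/(4M)}.$$
On $\Omega_\delta$ we have $W\le17r^2/8$ on $[0,r/2]$, so $\tau_a>t$ for all $|a|\le2$. Finally, for large $x$, (3.4) gives
$$\mathbb P\big(W(t)<2rt,\ \tau_a>t\mid\tau_a<\infty\big)\le2\,\mathbb P_a(B(t)<-rt)\le2e^{-r^2t/2}.$$
Together with (3.6), this proves (ii). □

**LEMMA 3.3.** – *For $x\ge1$ and $h>0$, $\ \mathbb P(\sup_{[0,h]}\zeta>x)\le C(1+h\theta^2)Q(x)$.*

*Proof.* – By stationarity it suffices to take $h=\theta^{-2}$. Let $\bar X$ be obtained from $X$ by linear interpolation on $[0,h]$, and let $\bar\zeta$ be its gap. The variable $\Delta=\sup|X-\bar X|$ depends only on the Brownian bridge over $[0,h]$. It is thus independent of $\bar X$, and $\mathbb Ee^{2\theta\Delta}\le C$.

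The majorant of $\bar X$ is affine on $[0,h]$ and lies below $\widehat X$. Hence
$$\sup_{[0,h]}\zeta\le\max(\bar\zeta(0),\bar\zeta(h))+2\Delta,\qquad\bar\zeta(0)\le\zeta(0),\qquad\bar\zeta(h)\le\zeta(h).$$
The probability in question is therefore at most $2\mathbb EQ(x-2\Delta)$. By Lemma 3.1 and the convexity of $\eta$, $Q(x-z)\le Ce^{\theta z}Q(x)$ for all $z\ge0$. The result follows. □

We can now evaluate $m_q$, $k_q$ and their truncated versions. For $0\le x<x'\le\infty$, let $c_{x,x'}$ be the covariance function of the stationary process $\zeta^q1_{\{x<\zeta\le x'\}}$. Put
$$\Phi_q(x)=\Phi\Big(\frac{\eta(x)-2q/3}{\sqrt{2q/3}}\Big).$$

**LEMMA 3.4.** – *As $q\to\infty$,*
$$m_q\sim\sqrt{\pi/6}\;\kappa^{-2q/3}\,\Gamma\big(\tfrac{2q}3+\tfrac32\big),\qquad k_q\sim\tfrac18(12/q)^{2/3}m_{2q}.\tag{3.9}$$
*Moreover, uniformly in $x$ and $x'$,*
$$\mathbb E[\zeta(0)^q;\zeta(0)\le x]=m_q\big(\Phi_q(x)+o(1)\big),\tag{3.10}$$
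$$\int_{\mathbb R}c_{x,x'}\le2k_q\big(\Phi_{2q}(x')-\Phi_{2q}(x)+o(1)\big),\quad\text{with equality if }x=0,\tag{3.11}$$
$$\int_{\mathbb R}|t|\,|c_{x,x'}(t)|\,dt\le Cq\,m_{2q}.\tag{3.12}$$

*Proof.* – Let $Z=\eta(\zeta(0))$ and $\nu\to\infty$. Suppose that $R=R_\nu$ is a random variable with $0\le R\le C\nu$, and that $\mathbb E[R\mid Z>z]\to R_\infty>0$ uniformly in $|z-\nu|\le\nu^{2/3}$. We have
$$\mathbb E[RZ^\nu;Z\le u]=\int_0^u\nu z^{\nu-1}\mathbb E[R;Z>z]\,dz-u^\nu\mathbb E[R;Z>u].$$
By Lemma 3.1 and Stirling's formula, the last term is $O(\nu^{-1/2})\Gamma(\nu+3/2)$ uniformly in $u$. The range $|z-\nu|>\nu^{2/3}$ contributes $O(e^{-c\nu^{1/3}})\Gamma(\nu+3/2)$ to the integral. The normal approximation of the gamma law then gives, uniformly in $u\in[0,\infty]$,
$$\mathbb E[RZ^\nu;Z\le u]=R_\infty\sqrt{\pi/6}\;\Gamma(\nu+\tfrac32)\Big(\Phi\Big(\frac{u-\nu}{\sqrt\nu}\Big)+o(1)\Big).\tag{3.13}$$
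Taking $R=1$ and $\nu=2q/3$ proves (3.10) and the first part of (3.9). In particular,
$$m_q^2=2^{-4q/3+o(q)}m_{2q},\qquad m_{4q}^{1/2}\le C^qm_{2q}.\tag{3.14}$$

For $|t|\ge2$, replace $\zeta$ by $\zeta_{|t|/2}$ at the points $0$ and $t$. The new variables are independent, so Lemma 2.1 and Hölder's inequality give
$$|c_{x,x'}(t)|\le Cm_{4q}^{1/2}e^{-c|t|^3}.$$
Let $r_*=(q/12)^{1/3}$ and $\theta_*=8r_*$; these correspond to the level at which $\eta=4q/3$. If $M$ is a large constant, then by (3.14) the integral of $(1+|t|)|c_{x,x'}(t)|$ over $|t|>Mr_*$ is $O(e^{-q}m_{2q})$. Since $|c_{x,x'}|\le m_{2q}$, this proves (3.12).

On $|t|\le Mr_*$, the product of the means contributes $O(2^{-q}m_{2q})$ to $\int c_{x,x'}$. To treat the product moment, put $\rho(t)=\zeta(t)/\zeta(0)$ and
$$R=\theta_*^2\int_{|t|\le Mr_*}\big(2\rho(t)^q1_{\{\rho(t)<1\}}+1_{\{\rho(t)=1\}}\big)\,dt,$$
with $R=0$ if $\zeta(0)=0$. Splitting according to the larger of the two values and using stationarity, we get
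$$\int_{|t|\le Mr_*}\mathbb E\big[\zeta(0)^q\zeta(t)^q;\ \zeta(0),\zeta(t)\in(x,x']\big]dt\le\theta_*^{-2}\,\mathbb E\big[R\,\zeta(0)^{2q};\ x<\zeta(0)\le x'\big],$$
with equality if $x=0$.

Conditionally on $Z>z$, where $z\sim4q/3$, Lemma 3.2(i) shows that $\rho(u/\theta_*^2)^q$ converges in distribution to $e^{Y(u)/2}$. Lemma 3.2(ii) allows us to integrate in $u$. Therefore
$$\mathbb E[R\mid Z>z]\to2\int_{\mathbb R}\mathbb E[e^{Y(u)/2};Y(u)<0]\,du=\int_{\mathbb R}e^{-|u|/8}du=16 .$$
Apply (3.13) with $\nu=4q/3$. The case $x=0$, $x'=\infty$ gives $2k_q\sim16m_{2q}/\theta_*^2$, which completes (3.9). The general case gives (3.11). □

## 4. Global approximation of $\widehat F_n-F_n$

Under (A), $w$ is Lipschitz and bounded away from zero. Define
$$\Lambda(t)=n^{1/3}\sigma^2\int_0^tw^{-2},\qquad T=\Lambda(1)\asymp n^{1/3},\qquad g(\Lambda(t))=n^{-1/3}\sigma^{-2}w(t)^{q+2},$$
$$S_n=\int_0^1\big(w(t)\zeta(\Lambda(t))\big)^qdt=\int_0^Tg(s)\zeta(s)^qds .$$
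Then $\mu_n=m_q\int_0^Tg$ and $s_n^2=2k_q\int_0^Tg^2$. Let $g_*=\max g$. For $q\ge1$ and $a$ in a compact subset of $(0,\infty)$,
$$|\log g(s)-\log g(t)|\le Cq|s-t|/T,\qquad c\,g_*^aT/q\le\int_0^Tg^a\le g_*^aT.\tag{4.1}$$
The lower bound follows from the first inequality by integrating near a maximum of $g$.

Let $\ell_n=n^{-1/3}\log n$, and let $S_n^\partial$ be the contribution to $S_n$ of $t\notin[\ell_n,1-\ell_n]$.

**LEMMA 4.1.** – *Assume (A). Fix $0<\delta<1/6-1/p$ and put $e_n=n^{-1/6-\delta}$. One can define $F_n$ and $\zeta$ on the same space so that, with probability tending to one, for all $q\ge1$,*
$$(1-e_n)(S_n-S_n^\partial)^{1/q}\le D_n^{1/q}\le(1+e_n)S_n^{1/q}.\tag{4.2}$$
*In particular, if $q=O(\log n)$, then with probability tending to one,*
$$|D_n-S_n|\le S_n^\partial+2qe_nS_n.\tag{4.3}$$

*Proof.* – Extend $f$ to $\mathbb R$ by keeping $f'$ constant on each side of $[0,1]$, and extend $w$ and $\Lambda$ accordingly. Lemma 4.1 of [9] provides a Brownian motion $W_0$, which we extend to $\mathbb R$, such that
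$$\sup_{[0,1]}|F_n-G_n|=O_{\mathbb P}(n^{1/p-1}),\qquad G_n(t)=\int_0^tf+\sigma n^{-1/2}W_0(t).$$
Define a Brownian motion $W$ by $W(\Lambda(t))=\int_0^t\sqrt{\Lambda'}\,dW_0$, and construct $\zeta$ from $W$.

For $t\in[0,1]$ and $|u-t|\le\ell_n$, put
$$\Delta_t(u)=n^{2/3}\big(G_n(u)-G_n(t)-f(t)(u-t)\big),$$
$$\Delta_t^*(u)=w(t)\big(W(\Lambda(u))-W(\Lambda(t))-(\Lambda(u)-\Lambda(t))^2\big).$$
Since $w\Lambda'^2=n^{2/3}|f'|/2$, the deterministic parts differ by $O(n^{2/3}\ell_n^3)$. The random parts differ by $\sigma n^{1/6}\int_t^u(1-w(t)/w)\,dW_0$. By integration by parts and the Brownian modulus of continuity, this is $O_{\mathbb P}(\ell_n\log n)$, uniformly in $t$ and $u$. Also $\sup|\Delta_t^*(u)|=O_{\mathbb P}(\log^2n)$.

The weights in (2.1) change by $O(\ell_n)$ when $u,t,v$ are replaced by their images under $\Lambda$. Hence, uniformly in $t$, the following two quantities differ by $O_{\mathbb P}(n^{-1/3}\log^3n)$:

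- the gap of $n^{2/3}G_n$ at $t$, computed on $[t-\ell_n,t+\ell_n]$;
- $w(t)$ times the gap of $X$ at $\Lambda(t)$, computed on the image of that interval.

Apply Lemma 2.1 and a union bound to $X$ and to $s\mapsto n^{2/3}G_n(n^{-1/3}s)/\sigma$. We obtain, uniformly on $[\ell_n,1-\ell_n]$,
$$n^{2/3}\big(\widehat F_n(t)-F_n(t)\big)=w(t)\zeta(\Lambda(t))+O_{\mathbb P}(n^{1/p-1/3}).$$
On the rest of $[0,1]$ the same holds with $\le$ in place of $=$, because the gap increases with the interval.

The covariance function of $\zeta$ is integrable ([9], Lemma 3.3). By Chebyshev's inequality, $\int_{\ell_n}^{1-\ell_n}w\,\zeta\circ\Lambda\ge c$ with probability tending to one. On that event $(S_n-S_n^\partial)^{1/q}\ge c$ for all $q\ge1$. Minkowski's inequality now gives (4.2), and (4.3) follows. □

## 5. Global behaviour of $\widehat F_n-F_n$ for growing exponents

### 5.1. Statement of the main results

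From now on $D_n$, $\mu_n$ and $s_n$ are computed with $q=q_n$. The first theorem gives the exact range of (1.1) and of the corresponding law of large numbers.

**THEOREM 5.1.** – *Assume (A), let $q_n\to\infty$, and let $\beta\in[-\infty,+\infty]$.*

(i) *If $(\log n-4q_n)/\sqrt{3\log n}\to\beta$, then*
$$\frac{D_n-\mu_n}{s_n}\xrightarrow{\mathcal D}\mathcal N\big(0,\Phi(\beta)\big).$$
*In particular, (1.1) holds if and only if $(\log n-4q_n)/\sqrt{\log n}\to+\infty$.*

(ii) *If $(\log n-2q_n)/\sqrt{3\log n}\to\beta$, then $D_n/\mu_n\to\Phi(\beta)$ in probability.*

We now describe the fluctuations beyond the first threshold. For $0<\alpha\le2$, let $\chi(u)$ equal $0$ if $\alpha<1$, $1_{\{u\le1\}}$ if $\alpha=1$, and $1$ if $\alpha>1$. For $\alpha<2$, let $\mathcal S_\alpha$ be the totally skewed stable variable with
$$\log\mathbb Ee^{i\lambda\mathcal S_\alpha}=\alpha\int_0^\infty\big(e^{i\lambda u}-1-i\lambda u\chi(u)\big)u^{-\alpha-1}du .$$
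Put
$$\alpha_n=\frac{\log n}{2q_n},\quad x_n=3\Big(\frac{\log n}{48}\Big)^{2/3},\quad\theta_n=8\Big(\frac{\log n}{48}\Big)^{1/3},\quad C_\alpha=\frac{\alpha(2\alpha^2)^{\alpha-1}}{\Gamma(\alpha)},$$
$$b_n=\frac{x_n^{q_n}}{n^{1/3}\sigma^2\theta_n^2}\left(C_\alpha\,\sigma^2\theta_n^2\sqrt{\frac{\pi\log n}{18}}\int_0^1w^{\alpha_n(q_n+2)-2}\right)^{1/\alpha_n}.$$

**THEOREM 5.2.** – *Assume (A) and $\alpha_n\to\alpha\in(0,2]$.*

(i) *If $\alpha<2$, then $(D_n-a_n)/b_n\xrightarrow{\mathcal D}\mathcal S_\alpha$. Here $a_n=\mu_n$ if $\alpha>1$, $a_n=0$ if $\alpha<1$, and $a_n$ is a suitable deterministic sequence if $\alpha=1$.*

(ii) *If $\alpha=2$, there is a sequence $v_n\to\infty$ such that $(D_n-\mu_n)/(b_nv_n)\xrightarrow{\mathcal D}\mathcal N(0,1)$.*

The last theorem allows arbitrary normalizations.

**THEOREM 5.3.** – *Assume (A) and let $q_n\to\infty$. There are deterministic sequences $a_n'$ and $b_n'>0$ with $(D_n-a_n')/b_n'\xrightarrow{\mathcal D}\mathcal N(0,1)$ if and only if*
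$$\limsup_{n\to\infty}\frac{q_n}{\log n}\le\frac14 .$$

### 5.2. Proofs

We write $q=q_n$. All the arguments apply equally along subsequences.

Let $L=M_0(\log n)^{1/3}$. By Lemma 2.1, we can choose $M_0$ so that $\zeta=\zeta_L$ on $[0,T]$ outside an event of probability $O(n^{-10})$. We use independence only for functionals of $\zeta$ on $[0,T]$ that are bounded by $n$ after normalization. Replacing $\zeta$ by $\zeta_L$ changes their moments of order at most three by $O(n^{-7})$, so we make this replacement without further comment.

Cut $[0,T]$ into consecutive intervals $I_j$ of length $2L$, the last possibly shorter. Functionals $\xi_j$ of $\zeta_L$ on $I_j$ form a 1-dependent sequence. If $v^2=\operatorname{var}\sum\xi_j>0$, then
$$v^2\le3\sum_j\mathbb E\xi_j^2,\qquad\sup_z\Big|\mathbb P\Big(\sum_j(\xi_j-\mathbb E\xi_j)\le vz\Big)-\Phi(z)\Big|\le\frac C{v^3}\sum_j\mathbb E|\xi_j|^3.\tag{5.1}$$
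The second inequality is the Berry–Esseen bound for 1-dependent variables; see [4], Theorem 2.6.

*Proof of Theorem 5.1.* – By the Cauchy–Schwarz inequality, (3.9) and (3.14),
$$\mu_n^2\le CT2^{-q}s_n^2.\tag{5.2}$$
Passing to subsequences, we may assume that either $q/\log n\to\infty$ or $q=O(\log n)$.

In the first case $\beta=-\infty$. By (4.2) and Lemmas 3.1 and 3.3, $D_n^{1/q}=O_{\mathbb P}((\log n)^{2/3})$, whereas $\mu_n^{1/q}\ge cq^{2/3}$. Hence $D_n/\mu_n\to0$ in probability. Since $\mu_n/s_n\to0$ by (5.2), both limits follow.

Assume now that $q=O(\log n)$. By (4.1), $\mathbb ES_n^\partial\le Cq\ell_n\mu_n$. The right side of (4.3) thus has expectation $o(n^{-1/6}\mu_n)$, which is $o(s_n)$ by (5.2). It is enough to treat $S_n$.

Define levels $x^\pm$ by $\eta(x^\pm)=\frac13\log n\pm(\log n)^{1/4}$. By Lemma 3.1, both $TQ(x^+)$ and $1/(TQ(x^-))$ tend to zero faster than any power of $1/\log n$. Let
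$$S'=\int_0^Tg\,\zeta^q1_{\{\zeta\le x^-\}},\qquad S''=\int_0^Tg\,\zeta^q1_{\{x^-<\zeta\le x^+\}}.$$
By Lemma 3.3, $S_n=S'+S''$ with probability tending to one.

Let $\xi_j$ be the contribution of $I_j$ to $S'$. Then $0\le\xi_j\le\xi_*:=2Lg_*(x^-)^q$. Markov's inequality gives $(x^-)^aQ(x^-)\le m_a$ for all $a>0$. With (3.9) and (4.1), this yields
$$\frac{\xi_*^2}{s_n^2}+\frac{\xi_*}{\mu_n}\le\frac{(\log n)^C}{TQ(x^-)}.\tag{5.3}$$

Under the hypothesis of (ii), $\Phi_q(x^\pm)\to\Phi(\beta)$. By (3.10), $\mathbb ES'/\mu_n\to\Phi(\beta)$ and $\mathbb ES''/\mu_n\to0$. By (5.1) and (5.3), $\operatorname{var}(S'/\mu_n)\le3\xi_*/\mu_n+o(1)\to0$. This proves (ii).

Under the hypothesis of (i), $\Phi_{2q}(x^\pm)\to\Phi(\beta)$. The discarded part of the mean satisfies
$$0\le\mu_n-\mathbb E(S'+S'')\le\Big(TQ(x^+)\,m_{2q}\int_0^Tg^2\Big)^{1/2}=o(s_n).$$
Extended by zero, $g$ has total variation at most $Cqg_*$. So by (3.12) and (4.1),
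$$\Big|\iint g(s)g(t)c_{x,x'}(t-s)\,ds\,dt-\int g^2\int c_{x,x'}\Big|\le Cq^2g_*^2m_{2q}=o(s_n^2).$$
It follows from (3.11) that $\operatorname{var}(S')/s_n^2\to\Phi(\beta)$ and $\operatorname{var}(S'')/s_n^2\to0$. This settles the case $\beta=-\infty$. If $\beta>-\infty$, then by (5.3),
$$\sum_j\mathbb E\xi_j^3\le2L\,\xi_*m_{2q}\int_0^Tg^2\le C\xi_*s_n^2\log n=o(s_n^3),$$
and (5.1) gives the limit in (i). The last assertion of (i) follows by extracting subsequences along which $\beta$ exists. □

*Proof of Theorem 5.2.* – Here $q\asymp\log n$, and we write $\theta=\theta_n$. Note that $\eta(x_n)=\frac13\log n$ and $\theta x_n/q=\alpha_n$. Let $Q_n=n^{-1/3}\sqrt{\pi\log n/18}$, so that $Q_n\sim Q(x_n)$. Define
$$V(s)=\gamma(s)\Big(\frac{\zeta(s)}{x_n}\Big)^q,\qquad\gamma(s)=\frac{g(s)x_n^q}{\theta^2b_n}.$$
By the definition of $b_n$,
$$\frac{S_n}{b_n}=\theta^2\int_0^TV,\qquad\theta^2Q_n\int_0^T\gamma^{\alpha_n}=\frac1{C_\alpha}.\tag{5.4}$$
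By (4.1), $|\log\max\gamma|=O(\log\log n)$ and $\min\gamma\ge e^{-Cq}$. Also $\gamma(t)/\gamma(s)\to1$ uniformly in $|t-s|\le4L$.

*Step 1. Marginal estimates.* Let $z>0$ and $h=3\log z/(2q)$. Then
$$\eta(x_nz^{1/q})=\eta(x_n)+\alpha_n\log z+\eta(x_n)(e^h-1-h).$$
Lemma 3.1 gives $Q\le C\sqrt{1+\eta}\,e^{-\eta}$ at all levels, and $\sqrt{1+e^h}\exp(-(e^h-1-h))$ is bounded. Hence
$$Q(x_nz^{1/q})\le CQ_nz^{-\alpha_n}\quad\text{for all }z>0.\tag{5.5}$$
Moreover $Q(x_nz^{1/q})\sim Q_nz^{-\alpha_n}$, uniformly in $|\log z|\le2(\log n)^{1/3}$.

Let $u_n=\exp(-(\log n)^{1/3})$. Call $s$ *regular* if $\gamma(s)\ge u_n$ and $4L\le s\le T-4L$. The other points contribute $o(1)$ to the second expression in (5.4). Therefore $\Pi_n(u)=\theta^2\int_0^T\mathbb P(V(s)>u)\,ds$ satisfies, for every $u>0$,
$$\Pi_n(u)\le Cu^{-\alpha_n},\qquad\Pi_n(u)\to u^{-\alpha}/C_\alpha.\tag{5.6}$$

Fix $\epsilon\in(0,1]$. By Lemma 3.2(i), uniformly over regular $s$, conditionally on $V(s)>\epsilon$,
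$$V(s+\cdot/\theta^2)\xrightarrow{\mathcal D}\epsilon\,e^{(\mathcal E+Y)/\alpha}.\tag{5.7}$$
The variable $\epsilon e^{\mathcal E/\alpha}$ has density $\alpha\epsilon^\alpha v^{-\alpha-1}$ on $(\epsilon,\infty)$.

Next, cut $[0,T]$ into intervals with lengths between $\theta^{-2}/2$ and $\theta^{-2}$, and apply Lemma 3.3 and (5.5) on each. The levels involved lie in $[x_n/2,Cx_n]$ for large $n$. We obtain
$$\limsup_{n\to\infty}\mathbb P\Big(\sup_{[0,T]}V>1/\epsilon\Big)\le C\epsilon^\alpha.\tag{5.8}$$

*Step 2. Small values.* Let $\xi_j=\theta^2\int_{I_j}V1_{\{V\le\epsilon\}}$. We claim that for $k\in\{1,2,3\}$ with $k>\alpha$,
$$\limsup_{n\to\infty}\sum_j\mathbb E\xi_j^k\le C\epsilon^{k-\alpha}.\tag{5.9}$$
Put $R(s)=\theta^2\int_{|t-s|\le2L}\min(1,\zeta(t)/\zeta(s))^qdt$. Write $\xi_j^k$ as a $k$-fold integral and single out the point where $\zeta$ is largest. This gives
$$\sum_j\mathbb E\xi_j^k\le C\theta^2\int_0^T\mathbb E\big[V(s)^kR(s)^{k-1};V(s)\le\epsilon\big]ds\le C\int_0^\epsilon u^{k-1}\,\theta^2\int_0^T\mathbb E\big[R(s)^{k-1};V(s)>u\big]ds\,du .$$
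For $u_n\le u\le1$, the event $V(s)>u$ says that $\zeta(s)$ exceeds a level in $[x_n/2,Cx_n]$. Lemma 3.2(ii) and Minkowski's inequality then give $\mathbb E[R(s)^2\mid V(s)>u]\le C$. For $u<u_n$, we use $R(s)\le C\log n$. By (5.6), the last display is at most
$$C\epsilon^{k-\alpha_n}+C(\log n)^2u_n^{k-\alpha_n},$$
which proves (5.9).

*Step 3. Large values.* Let $\alpha<2$ and $\epsilon<1$. Define
$$\psi(v)=\min(v,1/\epsilon)1_{\{v>\epsilon\}},\qquad A(s)=\theta^2\psi(V(s)),\qquad U_n=\int_0^TA .$$
By (5.5) and (5.6), $\sup_s\mathbb EA(s)\le n^{-1/3+o(1)}$ and $\mathbb EU_n=O(1)$. We derive a differential equation for $\varphi_n(\lambda)=\mathbb Ee^{i\lambda U_n}$, following Tikhomirov's method [18].

For each $s$, write $U_n=H(s)+H'(s)+H''(s)$, where the three terms are the integrals over $|t-s|\le2L$, over $2L<|t-s|\le4L$, and over the rest of $[0,T]$. The variable $A(s)$ is independent of $H'(s)$, and the pair $(A(s),H(s))$ is independent of $H''(s)$. Also $\sup_s\mathbb E[H(s)+H'(s)]\to0$. Hence, locally uniformly in $\lambda$,
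$$\varphi_n'(\lambda)=i\int_0^T\mathbb E\big[A(s)e^{i\lambda U_n}\big]ds=i\varphi_n(\lambda)\int_0^T\mathbb E\big[A(s)e^{i\lambda H(s)}\big]ds+o(1).\tag{5.10}$$

For $|t-s|\le2L$ and $V(s)>\epsilon$, we have
$$\psi(V(t))\le\max(2V(s),1/\epsilon)\min(1,\zeta(t)/\zeta(s))^q.$$
Condition on $V(s)>\epsilon$, with $s$ regular. By Lemma 3.2(ii), the contribution of $|t-s|>N/\theta^2$ to $H(s)$ tends to zero in probability when $n\to\infty$ and then $N\to\infty$. To the remaining part we can apply (5.7), because the level sets of $Y$ have Lebesgue measure zero. With $H_\epsilon(v)=\int_{\mathbb R}\psi(ve^{Y(u)/\alpha})\,du$, we get
$$\int_0^T\mathbb E\big[A(s)e^{i\lambda H(s)}\big]ds\to\frac\alpha{C_\alpha}\int_\epsilon^\infty\psi(v)\,\mathbb Ee^{i\lambda H_\epsilon(v)}\,v^{-\alpha-1}dv .$$
The left side is bounded uniformly in $n$ and $\lambda$. Solving (5.10) and using (5.6), we find that
$$U_n-\theta^2\int_0^T\mathbb E[V\chi(V);V>\epsilon]\tag{5.11}$$
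converges in distribution to the law with characteristic function $e^{\Psi_\epsilon}$, where
$$\Psi_\epsilon(\lambda)=\frac\alpha{C_\alpha}\int_\epsilon^\infty\mathbb E\Big[\psi(v)\frac{e^{i\lambda H_\epsilon(v)}-1}{H_\epsilon(v)}-i\lambda v\chi(v)\Big]v^{-\alpha-1}dv .$$

*Step 4. The stable limit.* Let $J=\int_{\mathbb R}e^{Y(u)/\alpha}du$. Dufresne's identity [7] states that $\int_0^\infty e^{2(B(t)-\alpha t)}dt$ has the law of $1/(2G)$, where $G$ is a gamma variable with shape $\alpha$ and scale 1. So $J$ has the law of $2\alpha^2(1/G+1/G')$, with $G'$ an independent copy of $G$. In particular, $\mathbb EJ^{\alpha/2}$ and $\mathbb E|\log J|$ are finite, and
$$\mathbb EJ^{\alpha-1}=\frac{(2\alpha^2)^{\alpha-1}}{\Gamma(\alpha)^2}\int_0^\infty\!\!\int_0^\infty(u+v)^{\alpha-1}e^{-u-v}du\,dv=C_\alpha .$$

As $\epsilon\downarrow0$, $H_\epsilon(v)$ increases to $vJ$. For fixed $\lambda$, we bound the expression in brackets in $\Psi_\epsilon$ as follows.

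- If $v\le1$ and $\alpha<1$, it is at most $|\lambda|v$ in modulus.
- If $v\le1$ and $\alpha\ge1$, it is at most $Cv\min(1,vJ)\le Cv^{1+\alpha/2}J^{\alpha/2}$.
- If $v>1$ and $\epsilon<e^{-1/\alpha}$, then $H_\epsilon(v)\ge e^{-1/\alpha}\psi(v)\tau$, where $\tau$ is the first positive time at which $Y=-1$. The expression is then at most $C/\tau+|\lambda|v\chi(v)$, and $\mathbb E\tau^{-1}<\infty$.

Dominated convergence and the substitution $u=vJ$ give
$$\Psi_\epsilon(\lambda)\to\frac\alpha{C_\alpha}\,\mathbb E\Big[J^{\alpha-1}\int_0^\infty\big(e^{i\lambda u}-1-i\lambda u\chi(u/J)\big)u^{-\alpha-1}du\Big].$$
This is the exponent of $\mathcal S_\alpha$ if $\alpha\ne1$, and that of $\mathcal S_1-\mathbb E\log J$ if $\alpha=1$.

Let $\tilde a_n=b_n\theta^2\int_0^T\mathbb E[V\chi(V)]$. It equals $\mu_n$ if $\alpha>1$ and $0$ if $\alpha<1$. On the event $\sup V\le1/\epsilon$, the difference between $(S_n-\tilde a_n)/b_n$ and (5.11) is $\sum\xi_j$ if $\alpha<1$, and $\sum(\xi_j-\mathbb E\xi_j)$ if $\alpha\ge1$. By (5.1), (5.8) and (5.9), the difference tends to zero in probability when $n\to\infty$ and then $\epsilon\to0$. This proves (i) with $S_n$ in place of $D_n$. For $\alpha=1$ we take $a_n=\tilde a_n-b_n\mathbb E\log J$.

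*Step 5. The case $\alpha=2$.* Take $\epsilon=1$ in Step 2, and put $\bar V=V1_{\{V\le1\}}$ and $v_n^2=\operatorname{var}\sum\xi_j$. Then
$$v_n^2\ge\theta^4\iint_{|s-t|\le\theta^{-2}}\mathbb E[\bar V(s)\bar V(t)]\,ds\,dt-4L\theta^4T\sup_s(\mathbb EV(s))^2-o(1).$$
By (3.9), $m_q/x_n^q=n^{-(1+\log2)/6+o(1)}$, so the second term tends to zero. By (5.6) and (5.7), for each $\epsilon'<1/2$ the lower limit of the first term is at least
$$\frac2{C_2}\int_{\epsilon'}^{1/2}\frac{dv}v\;\int_{-1}^1\mathbb E\big[e^{Y(u)/2};e^{Y(u)/2}<2\big]du .$$
Hence $v_n\to\infty$. By (5.9), $\sum\mathbb E\xi_j^3=O(1)$, so (5.1) shows that $\sum(\xi_j-\mathbb E\xi_j)/v_n$ is asymptotically standard normal. By (5.6), the remainder $\theta^2\int V1_{\{V>1\}}$ has bounded expectation. This proves (ii) with $S_n$ in place of $D_n$.

*Step 6. Return to $D_n$.* The integral $S_n^\partial$ involves $\zeta$ on two intervals of length $O(\log n)$. By Lemma 3.3, $\zeta\le x_n/2$ there with probability tending to one. On that event,
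$$S_n^\partial/b_n\le2^{-q}(\log n)^C\to0.$$
Next, (5.6) and the trivial bound $\Pi_n\le\theta^2T$ give
$$\int_0^1\Pi_n(u)\,du\le\theta^2Tn^{-1/6}+C\int_{n^{-1/6}}^1u^{-\alpha_n}du\le n^{1/6+o(1)}.$$
If $\alpha>1$, then also $\int_1^\infty\Pi_n=O(1)$. In every case $\tilde a_n/b_n\le n^{1/6+o(1)}$. It follows that $S_n/b_n=O_{\mathbb P}(n^{1/6+o(1)})$, by Step 4 if $\alpha<2$ and by Markov's inequality if $\alpha=2$. Now (4.3) gives $D_n-S_n=o_{\mathbb P}(b_n)$, which completes the proof. □

*Proof of Theorem 5.3.* – Suppose that $\limsup q_n/\log n\le1/4$. Along the integers for which $\log n-4q_n\ge(\log n)^{3/4}$, apply Theorem 5.1(i). Along the others $\alpha_n\to2$, and Theorem 5.2(ii) applies. This proves sufficiency.

Conversely, suppose that $(D_n-a_n')/b_n'$ is asymptotically standard normal. By Theorem 5.2(i) and the convergence of types theorem, $q_n/\log n$ has no limit point in $(1/4,\infty)$. It remains to exclude a subsequence along which $k=q_n/\log n\to\infty$.

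Since $D_n\ge0$, the Gaussian limit forces $a_n'/b_n'\to\infty$. Hence $D_n/a_n'\to1$ in probability.

Let $V$ be the process of the preceding proof, constructed with the exponent $\log n$, so that $\alpha=1/2$. Let $V^\circ$ be its restriction to $\Lambda([\ell_n,1-\ell_n])$, and let $\|\cdot\|_k$ be the $\mathbb L_k$-norm for the measure $\theta_n^2ds$. Raise (4.2), with $q=q_n$, to the power $\log n$. Since $w$ is bounded away from zero and infinity, there is a deterministic $d_n>0$ such that, with probability tending to one,
$$c\|V^\circ\|_k\le d_nD_n^{1/k}\le C\|V\|_k .$$
By Step 4 and (5.8), $\|V\|_k\le\max(\|V\|_1,\|V\|_\infty)=O_{\mathbb P}(1)$. Thus the deterministic sequence $d_n(a_n')^{1/k}$ is bounded. Consequently there is a constant $N$ such that $\|V^\circ\|_k\le N$ with probability tending to one. On that event,
$$\|V^\circ\|_1\le N^{1-k}\|V^\circ\|_k^k+\theta_n^2\int_0^TV1_{\{V\le N\}}\le N+\theta_n^2\int_0^TV1_{\{V\le N\}} .$$
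The right side has bounded expectation by (5.6). The left side converges in distribution to $\mathcal S_{1/2}$, by Steps 4 and 6. Fatou's lemma then gives $\mathbb E\mathcal S_{1/2}<\infty$, which is false. □
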